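# Distributed Online Convex Optimization with Direct Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributed online convex optimization in which the only message an agent can emit is a compressed copy of the decision it actually plays. This direct compression scheme is usually discarded because its error does not vanish. We show that it admits no-regret algorithms for every $\omega$-contracted compressor, and we determine its price. For $N$ agents and $\omega\le 1/2$, the dimension-free minimax regret over a long horizon $T$ is of order $N(\omega\kappa)^{-1/3}T^{2/3}$ for convex losses and $N(\omega\kappa)^{-1/2}T^{1/2}$ for strongly convex losses, up to a factor of at most $\ln N$. Here $\kappa$ is the vertex connectivity of the network. The bounds hold on every connected graph, and their leading terms involve neither the spectral gap nor the diameter. Hence direct compression is polynomially worse than difference compression, whatever update rule is used. For convex losses in a fixed dimension, we show that regret $\widetilde O(\sqrt T)$ is nevertheless attainable.

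## 1 Introduction

In distributed online convex optimization, $N\ge2$ agents on a graph learn from separate data streams. At time $t$, agent $i$ picks a decision $x_i^t$ from a convex set $\mathcal K\subset\mathbb R^d$ and then observes a convex loss $f_i^t$. Every agent is judged on the losses of the whole network. The regret of agent $j$ is

$$\mathrm{Reg}(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_i^t(x).$$

When bandwidth is scarce, messages pass through a compressor $Q$. Tu et al. [1] obtained regret $O(\sqrt T)$ for convex losses and $O(\ln T)$ for strongly convex losses, with no dependence on $d$. Their agents transmit $Q(x_i^t-\hat x_i^t)$, where $\hat x_i^t$ is a replica shared with the neighbors. They reject the simpler message $Q(x_i^t)$, arguing that the compressed quantity must tend to zero if the noise is to disappear.

The usual evidence for this principle is that particular averaging rules fail when they are fed $Q(x_i^t)$ [2, 3]. It leaves open whether the fault lies with the rule or with the message. The distinction matters whenever agents can only observe each other's behavior coarsely, with no separate channel. We therefore ask

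> *how small the regret can be if each agent's neighbors see only $Q(x_i^t)$, while its local computation is unrestricted.*

**Contributions** We answer this question for Lipschitz losses under full information feedback. A decision now has two uses, to incur a small loss and to carry information, and the regret is set by the conflict between them.

- We give an algorithm with dimension-free regret $O(T^{2/3})$ for convex losses and $O(\sqrt T)$ for strongly convex losses. It works with every $\omega$-contracted compressor, biased or not, and needs to know only $\omega$ about it (Theorem 1).
- We prove lower bounds for all direct algorithms on every graph (Theorem 2). They match in $T$ and $\omega$, and match in the network up to a logarithm. The relevant graph parameter is the vertex connectivity.
- We show that in a fixed dimension the convex regret is $\widetilde O(\sqrt T)$ (Theorem 3). Thus the convex lower bound necessarily uses a dimension polynomial in $T$.

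Table 1: Leading terms of dimension-free regret bounds for $\omega\le1/2$. Here $\delta$ is the spectral gap and $\kappa$ is the vertex connectivity.

| Messages | convex losses | strongly convex losses |
|---|---|---|
| Compressed differences [7] | $\widetilde O(N\omega^{-1/2}\delta^{-1/4}\sqrt T)$ | $\widetilde O(N\omega^{-1}\delta^{-1/2}\ln T)$ |
| Direct, Theorem 1 | $O(N(\ln N)^{2/3}(\omega\kappa)^{-1/3}T^{2/3})$ | $O(N\ln N\,(\omega\kappa)^{-1/2}\sqrt T)$ |
| Direct, Theorem 2 | $\Omega(N(\omega\kappa)^{-1/3}T^{2/3})$ | $\Omega(N(\omega\kappa)^{-1/2}\sqrt T)$ |

**Related Work** Difference compression [2, 3] was analyzed for online learning in [1, 4]. The dependence on $\omega$ and on the network was improved in [5, 6] and most recently in [7]. All these algorithms may feed any vector to the compressor at no cost. We know of no earlier sublinear regret bound for direct compression with a general contracted compressor, and of no lower bound separating the two schemes.

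Direct compression has been studied for fixed objectives. Deterministic rounding leaves a residual error in the subgradient method [8]. The closest earlier result is due to Doan, Maguluri and Romberg [9]. With unbiased random rounding and nonsmooth objectives, they obtain errors $\widetilde O(T^{-1/4})$ in the convex case and $\widetilde O(T^{-1/3})$ in the strongly convex case. Rates close to $T^{-1/2}$ are known for unbiased compressors when the objective is both smooth and strongly convex [10, 11]. Our method gives $O(T^{-1/3})$ and $O(T^{-1/2})$ without smoothness, also under random rounding (Remark 1). It does, however, need more coordination than those gossip rules.

Signalling through actions is an old theme in control [12] and also appears in multiplayer bandits [13]. The balance behind the exponent $2/3$ is familiar from learning with few observations [14] or few communication rounds [15]. Our algorithm uses repeated compression of a residual [16], blocked follow-the-regularized-leader (FTRL) [17], dyadic partial sums [18], and packings of connected dominating sets [19]. Random gossip was used as a hard compressor in [5]. Theorem 3 builds on the shrinking dartboard method [20], whose continuous relatives appear in [21], and on the contraction of slice sampling [22].

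## 2 Full Information Feedback

This section specifies the model, presents the algorithm, and states its regret. We write $\mathcal B$ for the Euclidean unit ball and $P_{\mathcal K}$ for the projection onto $\mathcal K$.

**Graph** The vertex connectivity $\kappa$ is the least number of nodes whose removal disconnects the graph. For the complete graph, $\kappa=N-1$.

**Assumption 1.** *The graph is undirected and connected.*

A *connected dominating set* is a set of nodes that induces a connected subgraph and contains a neighbor of every node outside it. Censor-Hillel, Ghaffari and Kuhn [19, Theorem 1.1] proved that every connected graph has a distribution over such sets $\mathcal C$ with

$$\Pr(j\in\mathcal C)\le 1/\kappa_*\quad\text{for all }j,\qquad \kappa_*\ge c_0(1+\kappa/\ln N),\tag{1}$$

where $c_0>0$ is an absolute constant. Since $\mathcal C$ is nonempty, $\kappa_*\le N$.

**Compressor** We use the same class of compressors as [1].

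**Assumption 2.** *Each call of $Q$ uses fresh randomness, and for some $\omega\in(0,1]$,*
$$\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2\qquad\text{for all }x\in\mathbb R^d.$$

**Definition 1.** *An algorithm is* direct *if its only communication in round $t$ is that $Q(x_i^t)$ is shown to agent $i$ and its neighbors, for each $i$. The decision $x_i^t\in\mathcal K$ may be any measurable function of the losses and messages that agent $i$ saw before round $t$, and of private and common random seeds.*

The agents know the graph, $\mathcal K$, $T$, and the constants in the assumptions. The losses are fixed before play starts.

**Assumption 3.** *The set $\mathcal K$ is compact and convex, and $r\mathcal B\subseteq\mathcal K$ for some $r>0$. We put $R=\max_{x\in\mathcal K}\|x\|$.*

**Assumption 4.** *For some $\mu\ge0$, each loss $f=f_i^t$ has at every $x\in\mathcal K$ a subgradient $\nabla f(x)$ of norm at most $G$, and*
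$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad\text{for all }y\in\mathcal K.$$

Assumption 3 is the one used for bandit feedback in [1]. Some condition on the position of $\mathcal K$ is necessary here (Remark 2).

### 2.1 Algorithm design

An agent can transmit a vector by briefly *playing* rescaled residuals of it. We say that the agent *speaks* in these rounds.

---

**Algorithm 1** $\mathrm{Send}(v,b,n)$, where $\|v\|\le b$ and the numbers $b,n$ are public

**Initialize:** the sender and its neighbors set $w=0$.

Repeat for $n$ rounds:

1. The sender plays $x=r(v-w)/(2b)$, which lies in $r\mathcal B$.
2. The sender and its neighbors set $w\leftarrow P_{b\mathcal B}\big(w+(2b/r)Q(x)\big)$.

**Output:** $w$.

---

To *broadcast* $v$ from agent $i$ through a connected dominating set $\mathcal C$, order $\mathcal C\cup\{i\}$ so that $i$ is first and every later member has an earlier neighbor. The members run Send in this order, each on its own estimate of $v$. Agent $i$'s estimate is $v$ itself. Any other agent's estimate is the output of the first Send it hears.

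A round of speaking can add $2NGR$ to the speaker's regret, so every agent must speak rarely. We divide time into blocks and let one random agent report after each block. Its report travels through a random set $\mathcal C$, which spreads the cost of relaying.

Reporting increments would make transmission errors accumulate, so agents report dyadic sums. Let $2^{\nu(c)}$ be the largest power of two dividing $c$. If $u_{i,1},u_{i,2},\dots$ are the vectors selected from agent $i$, its $c$-th report is

$$U_{i,c}=u_{i,c-2^{\nu(c)}+1}+\dots+u_{i,c}.$$

Define $D(0)=\emptyset$ and $D(c)=\{c\}\cup D(c-2^{\nu(c)})$. Then $u_{i,1}+\dots+u_{i,c}=\sum_{c'\in D(c)}U_{i,c'}$, and $\nu$ takes distinct values on $D(c)$. Set

$$n(c)=\Big\lceil\frac2\omega\ln\big(6N^24^{\nu(c)}\big)\Big\rceil,\qquad L_0=N\Big\lceil\frac2\omega\ln(6N^2T^2)\Big\rceil,\qquad \chi=\frac{30\ln N}{\omega\kappa_*}.$$

The block lengths satisfy $L_0\le L_1\le L_2\le\cdots$, so a broadcast fits in one block. The last block, numbered $m$, is cut off at time $T$. Let $\tau_k\le L_k$ be the actual length of block $k$. Given $\lambda>0$, put $\sigma_k=\lambda+\mu(\tau_1+\dots+\tau_k)$ and $\sigma_{-1}=\sigma_0=\lambda$.

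---

**Algorithm 2** Distributed FTRL with Direct Compression

**Input:** block lengths $\{L_k\}$, regularization parameter $\lambda$.

**Initialize:** from the common seed, draw independent uniform agents $I_k$ and independent sets $\mathcal C_k$ satisfying (1). Let $c_{i,k}=\#\{1\le l\le k:I_l=i\}$.

For $k=1,\dots,m$:

1. Each agent $j$ uses its estimates $\hat U^j_{i,c}$ of the reports to compute
$$\hat S_{j,k-2}=\sum_{i=1}^N\sum_{c\in D(c_{i,k-2})}\hat U^j_{i,c},\qquad z_j^k=P_{\mathcal K}\big(-\hat S_{j,k-2}/\sigma_{k-2}\big).$$
2. If $k\ge2$, let $i=I_{k-1}$ and $c=c_{i,k-1}$. Broadcast $U_{i,c}$ through $\mathcal C_{k-1}$, with $b=3GL_{k-1}2^{\nu(c)}$ and $n=n(c)$.
3. In every round of block $k$ in which it is not speaking, agent $j$ plays $z_j^k$.
4. Each agent $i$ computes $v_i^k=\sum_{t\in\text{block }k}\big(\nabla f_i^t(z_i^k)-\mu z_i^k\big)$. If $i=I_k$, it sets $u_{i,c_{i,k}}=v_i^k$.

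---

### 2.2 Regret bounds

**Theorem 1.** *Let Assumptions 1–4 hold. Algorithm 2 is direct, and the following bounds hold for every agent $j$ and every $T\ge1$.*

*(i) (Convex case) Let $\mu=0$, $L_k=L_0+\lfloor(\chi^2T)^{1/3}\rfloor$ for $k\ge1$, and $\lambda=7G\sqrt{L_1T}/R$. Then*
$$\mathbb E\,\mathrm{Reg}(j,T)\le NGR\Big(9\chi^{1/3}T^{2/3}+7\sqrt{L_0T}\Big).$$

*(ii) (Strongly convex case) Let $\mu>0$, $L_k=\lceil L_0+k\chi\mu R/G\rceil$, and $\lambda=\mu L_2$. Then*
$$\mathbb E\,\mathrm{Reg}(j,T)\le 900\,NG\sqrt{\chi GRT/\mu}+400\,NG^2\mu^{-1}L_0\ln(eT).$$

The proof, in Appendix B, first shows that the agents track one ideal FTRL sequence while each speaks for at most $\chi$ rounds per block on average. In the convex case, blocks of length $L$ then cost order $\sqrt{LT}$ for stale information and $\chi T/L$ for speaking. The choice of $L$ balances the two. We note three consequences.

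- Direct compression is no-regret for every contracted compressor. The bounds depend on neither $d$ nor $r$.
- By (1), $\chi=O(\ln^2N/(\omega\kappa))$, which gives the second row of Table 1. The first term in (i) dominates once $T\ge L_0^3/\chi^2$.
- The time $L_0$ needed to cross the network appears only in the lower-order terms.

**Remark 1.** Suppose that, in place of contraction, $Q$ is unbiased and $\|Q(x)-x\|\le\Delta$ on $\mathcal K$, as for the random rounding in [9]. With a modified Send, Theorem 1 holds with
$$\chi=O\big((1+\Delta^2/r^2)\ln^2N/\kappa_*\big),\qquad L_0=O\big(N(1+\Delta^2/r^2)\ln^2(NT)\big).$$
This is proved in Appendix B. For a fixed objective, Jensen's inequality then gives errors $O(T^{-1/3})$ and $O(T^{-1/2})$ for each agent's averaged decision.

## 3 Lower Bounds

We now show that the cost of speaking cannot be avoided. Let $\mathcal K=R\mathcal B$ and $\omega\in(0,1)$, and put

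$$x^\circ=\tfrac34Re_1,\qquad \rho=\tfrac14\sqrt{1-\omega}\,R,\qquad p=\frac{4\omega}{3+\omega}.$$

We use two compressors. Each outputs $0$ with probability $1-p$, as random gossip does. Otherwise they act as follows.

- $Q_1(x)$ equals $x$ if $\|x-x^\circ\|>\rho$, and equals $x^\circ$ if not.
- $Q_2(x)$ equals $x^\circ+(x-x^\circ)/\alpha(x)$ with probability $\alpha(x)=\min\{1,\|x-x^\circ\|^2/\rho^2\}$, and equals $x^\circ$ with the remaining probability.

The second compressor is unbiased up to a known scale, since $\mathbb EQ_2(x)=px$.

**Theorem 2.** *Both compressors satisfy Assumption 2. Fix any connected graph and any direct algorithm, which may know the compressor. In each case below, there are losses satisfying Assumption 4 and an agent $j$ for which the stated bound holds.*

*(i) (Convex case) Let $Q=Q_1$, $\mu=0$ and $T\ge\max\{\kappa^2,1/\omega\}$. Then*
$$\mathbb E\,\mathrm{Reg}(j,T)\ge\frac{\sqrt{1-\omega}}{272}\,NGR\,\min\Big\{\frac{T^{2/3}}{(\omega\kappa)^{1/3}},\ \frac d{\omega\kappa}\Big\}.$$

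*(ii) (Strongly convex case) Let $0<\mu\le G/(6R)$. There is a constant $C$, depending only on $G,R,\mu,\omega,\kappa$, such that for $T\ge C$ and $d\ge C\sqrt T$,*
$$\mathbb E\,\mathrm{Reg}(j,T)\ge\frac{(1-\omega)^{1/4}}{1100}\,NG\sqrt{\frac{GRT}{\mu\omega\kappa}}\qquad\text{if }Q=Q_1,$$
$$\mathbb E\,\mathrm{Reg}(j,T)\ge\frac{\sqrt{1-\omega}}{1300}\,NGR\sqrt{\frac T{\omega\kappa}}\qquad\text{if }Q=Q_2.$$

The hard losses place all good decisions near $x^\circ$, where the compressor reveals little or nothing. The optimum is disclosed one coordinate at a time to one side of a minimum vertex cut. The other side learns a coordinate only if one of the $\kappa$ agents in the cut pays to signal it. The proof is in Appendix C.

For $\omega\le1/2$ and large $d$, the leading terms of Theorems 1 and 2 agree in all parameters, up to factors $O((\ln N)^{2/3})$ and $O(\ln N)$ respectively. This has two implications.

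- The algorithm of [1] has regret $O(\sqrt T)$ and $O(\ln T)$ on the same instances. Difference compression therefore has a polynomial advantage over every direct algorithm, for every $\omega<1$.
- A ring, a bounded-degree expander, and two cliques sharing one node all have the same leading regret up to logarithms. The complete graph improves on them by about $N^{1/3}$ in the convex case and $N^{1/2}$ in the strongly convex case.

**Remark 2.** The obstruction is not special to $Q_1$. Lemma 4 gives regret $\Omega(NG\rho\,\kappa^{-1/3}T^{2/3})$ in high dimension for any deterministic compressor that is constant on a ball of radius $\rho$ in $\mathcal K$. An example is $\mathrm{Top}_k$ with the retained entries rounded to floating point. It is constant on a ball, of radius independent of $d$, around a vector with $k$ equal nonzero representable entries.

If $\mathcal K$ is the ball $x^\circ+\rho\mathcal B$ itself, then $Q_1$ transmits nothing, and Lemma 4 with $m=1$ gives linear regret. So Assumption 3 cannot simply be dropped.

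## 4 Fixed Dimension

The rate $T^{2/3}$ in Theorem 2 needs a dimension that grows with $T$. The next result shows that this is unavoidable.

**Theorem 3.** *Let Assumptions 1–4 hold, and put $\Lambda=d\ln(4NTR/r)$. There are an absolute constant $C$ and a direct algorithm such that, for every $j$,*
$$\mathbb E\,\mathrm{Reg}(j,T)\le NGR\,\Lambda^{C}\sqrt{NT/\omega}.$$

All agents play a common random point drawn from exponential weights. These weights are a product over agents, so each agent can decide locally whether to reject the point. The network speaks only after a rejection, in order to draw a new point. Rejections happen $\widetilde O(\sqrt T)$ times in expectation. Appendix D gives the algorithm and the proof.

## 5 Conclusions

Compressed decisions carry enough information for no-regret learning, but agents must pay for that information with their own regret. The resulting dimension-free rates are $T^{2/3}$ and $\sqrt T$. The network enters through its vertex connectivity, which measures how many agents can share the payment.

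Several limitations remain. A logarithmic gap in $N$ is left, and the exact dependence on $d$ between Theorems 2 and 3 is not determined. The lower bounds use nonsmooth losses, and the convex one uses a biased compressor, so smooth losses or unbiased compressors may allow better rates. Finally, our algorithms assume a known graph, a common seed, and losses fixed in advance.

## A Basic Facts

**Fact 1.** *Under Assumptions 3 and 4, each loss is $G$-Lipschitz, and $\mu\|x-y\|\le2G$ for $x,y\in\mathcal K$. In particular, $\mu R\le2G$.*

The second claim follows by adding the inequality of Assumption 4 to the same inequality with $x$ and $y$ exchanged.

**Fact 2** (Be the leader). *If $y_k$ minimizes $h_0+\dots+h_k$ over $\mathcal K$ for each $k$, then $\sum_{k=0}^mh_k(y_k)\le\sum_{k=0}^mh_k(x)$ for all $x\in\mathcal K$.*

This follows by induction on $m$.

**Fact 3** ([25]). *The average of $M$ independent centered vectors of norm at most $\Delta$ has norm greater than $s$ with probability at most $2\exp(-Ms^2/(2\Delta^2))$.*

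**Fact 4** (Uniform sampling, by ellipsoidal rounding [23] and hit-and-run [24]). *Suppose we are given a membership oracle for a convex body in $R\mathcal B$, a ball of radius $r'$ inside the body, and $\eta\in(0,1/2)$. A randomized algorithm making at most $\mathrm{poly}(d,\ln(R/r'),\ln(1/\eta))$ queries returns a point whose law is within total variation distance $\eta$ of uniform on the body.*

## B Proofs of Section 2

**Lemma 1.** *A broadcast of $v$ with parameters $b,n$ takes at most $Nn$ rounds. Every agent's estimate $\hat v$ satisfies $\mathbb E\|\hat v-v\|\le Nbe^{-\omega n/2}$.*

*Proof.* In one round of Send, $w+(2b/r)Q(x)-v=(2b/r)(Q(x)-x)$. The conditional mean square of this vector is at most $(1-\omega)\|v-w\|^2$. Projection onto $b\mathcal B$ does not increase the distance to $v$. So one Send has expected error at most $be^{-\omega n/2}$. Its output lies in $b\mathcal B$ and is therefore a valid input to the next Send. Each estimate is obtained through a chain of at most $N$ Sends, and the triangle inequality finishes the proof. ∎

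Let $S_k=\sum_{l=1}^kv_{I_l}^l$, with $S_{-1}=S_0=0$.

**Lemma 2.** *For every agent $j$:*

*(i) $\mathbb E\|\hat S_{j,k}-S_k\|\le GL_k$ for $1\le k\le m-2$.*

*(ii) The expected number of rounds in which $j$ speaks is at most $\chi(m-1)$.*

*Proof.* (i) Condition on the common seed. Fact 1 gives $\|v_i^l\|\le3GL_l$, so the norm bound $b$ in step 2 is valid. By Lemma 1, a report with $\nu(c)=\nu$ that is used in $\hat S_{j,k}$ has expected error at most

$$\frac{N\cdot3GL_k2^\nu}{6N^24^\nu}=\frac{GL_k}{2N}\,2^{-\nu}.$$

The values of $\nu$ on $D(c_{i,k})$ are distinct. Hence each of the $N$ sources contributes at most $GL_k/N$.

(ii) We have $\sum_{c\le M}\nu(c)=\sum_{s\ge1}\lfloor M/2^s\rfloor\le M$. Since $N\ge2$, it follows that

$$\sum_{c\le M}n(c)\le M\Big(1+\frac2\omega\ln(24N^2)\Big)\le M\bar n,\qquad \bar n:=\frac{15\ln N}\omega.$$

As a source, agent $j$ speaks for at most $\bar n\,c_{j,m-1}$ rounds, which has mean $\bar n(m-1)/N$. The sets $\mathcal C_k$ are independent of the sources. So as a relay, $j$ speaks for at most $\bar n(m-1)/\kappa_*$ rounds in expectation. Add the two bounds and use $\kappa_*\le N$. ∎

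**Lemma 3.** *For every $j$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}(j,T)\le\frac{N\lambda R^2}2+23NG^2\sum_{k=1}^m\frac{\tau_kL_k}{\sigma_{k-2}}+2NGR\chi(m-1).\tag{2}$$

*Proof.* Replacing $x_j^t$ by $z_j^k$ in a speaking round changes the network loss by at most $2NGR$. By Lemma 2(ii), this accounts for the last term. It remains to bound the regret of the points $z_j^k$ against a best fixed decision $x^*$.

Define
$$h_{i,k}(x)=\langle v_i^k,x\rangle+\tfrac12\mu\tau_k\|x\|^2,\qquad h_k=h_{I_k,k},\qquad h_0(x)=\tfrac12\lambda\|x\|^2.$$
The gradient of $h_{i,k}$ is $\sum_t\big(\nabla f_i^t(z_i^k)+\mu(x-z_i^k)\big)$. By Fact 1, its norm on $\mathcal K$ is at most $3G\tau_k$.

The function $F_k=h_0+\dots+h_k$ has Hessian $\sigma_kI$, and its minimizer over $\mathcal K$ is $y_k=P_{\mathcal K}(-S_k/\sigma_k)$. Put $y_{-1}=0$. The optimality conditions for $y_k$ and $y_{k-1}$ give

$$\sigma_k\|y_{k-1}-y_k\|^2=\langle\nabla F_k(y_{k-1})-\nabla F_k(y_k),y_{k-1}-y_k\rangle\le\langle\nabla h_k(y_{k-1}),y_{k-1}-y_k\rangle.$$

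Thus $\|y_k-y_{k-1}\|\le3G\tau_k/\sigma_k$. Write $\epsilon_k=GL_k/\sigma_{k-2}$. Using also Lemma 2(i) and the nonexpansiveness of projection, we get

$$\|y_k-y_{k-2}\|\le6\epsilon_k,\qquad \mathbb E\|z_i^k-y_{k-2}\|\le\epsilon_k\quad\text{for every }i.\tag{3}$$

Assumption 4 gives $f_i^t(z_i^k)-f_i^t(x^*)\le\langle\nabla f_i^t(z_i^k),z_i^k-x^*\rangle-\frac\mu2\|z_i^k-x^*\|^2$. Summed over block $k$, the right side equals $h_{i,k}(z_i^k)-h_{i,k}(x^*)$. Therefore

$$\sum_{t\in\text{block }k}\big(f_i^t(z_j^k)-f_i^t(x^*)\big)\le G\tau_k\|z_j^k-z_i^k\|+h_{i,k}(z_i^k)-h_{i,k}(x^*).$$

The index $I_k$ is uniform and independent of $(z_1^k,\dots,z_N^k,y_{k-2})$. So in expectation, averaging over $i$ is the same as substituting $i=I_k$. By (3),

$$\frac1N\,\mathbb E\sum_i\sum_{t\in\text{block }k}\big(f_i^t(z_j^k)-f_i^t(x^*)\big)\le2G\tau_k\epsilon_k+3G\tau_k\cdot7\epsilon_k+\mathbb E\big[h_k(y_k)-h_k(x^*)\big].$$

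By Fact 2, the final terms sum over $k$ to at most $\lambda R^2/2$. This proves (2). ∎

**Proof of Theorem 1**

(i) Let $L=L_1$. Then $m-1\le T/L$, and (2) is at most $NGR\big(7\sqrt{LT}+2\chi T/L\big)$. Now use $(\chi^2T)^{1/3}\le L\le L_0+(\chi^2T)^{1/3}$.

(ii) Put $\theta=\chi\mu R/G$. The first term of the claimed bound equals $900(NG^2/\mu)\sqrt{\theta T}$. By Fact 1, the regret never exceeds $2NG^2T/\mu$, so we may assume $\theta\le T$.

Let $\ell_k=L_0+\theta k$. Then $\ell_k\le L_k\le2\ell_k$, and $\ell_l\ge(l/k)\ell_k$ for $l\le k$. For $2\le k\le m$,

$$\sigma_{k-2}\ge\mu\Big(\ell_2+\sum_{l=1}^{k-2}\ell_l\Big)\ge\frac{\mu\ell_k}k\Big(2+\frac{(k-1)(k-2)}2\Big)\ge\frac{\mu k\ell_k}4.$$

The final bound also holds for $k=1$. Hence $\tau_kL_k/\sigma_{k-2}\le16(L_0/k+\theta)/\mu$. Since $\mu R\le2G$, the bound (2) is at most

$$\frac{NG^2}\mu\Big[4(L_0+2\theta)+368\big(L_0\ln(eT)+\theta m\big)+2\theta(m-1)\Big].$$

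The first $m-1$ blocks are complete, so $\theta(m-1)^2/2\le T$. Substituting $\theta(m-1)\le\sqrt{2\theta T}$ and $\theta\le\sqrt{\theta T}$ gives the claim. ∎

**Proof of Remark 1**

Replace Send by stages $s=0,\dots,n-1$, starting from $w=0$. In stage $s$, the sender plays $P_{r\mathcal B}\big(r2^s(v-w)/b\big)$ for $M$ rounds. The sender and its neighbors then add $2^{-s}b/r$ times the average message to $w$. After the last stage they project $w$ onto $b\mathcal B$.

If the average noise has norm at most $r/2$ in every stage, induction gives $\|v-w\|\le2^{-s}b$ at the start of stage $s$. By Fact 3, the expected final error is at most $b\big(2^{-n}+4ne^{-Mr^2/(8\Delta^2)}\big)$. So relative error $\varepsilon$ costs $O\big((1+\Delta^2/r^2)\ln^2(1/\varepsilon)\big)$ rounds.

Lemma 2 needs $\varepsilon=1/(6N^24^{\nu(c)})$. Since
$$\sum_{c\le M'}\nu(c)^2=\sum_{s\ge1}(2s-1)\lfloor M'/2^s\rfloor\le3M',$$
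that lemma holds with the stated $\chi$ and $L_0$. The rest of the proof is unchanged. ∎

## C Proofs of Section 3

Represent each call of a compressor as a function of its input and a fresh random variable. Suppose that this random variable alone determines a *default output*. We say the call is *informative* if its output differs from the default. For $Q_1$ and $Q_2$, the default is $0$ when the gossip coin fails and $x^\circ$ when it succeeds. Define

$$\phi(x)=\frac\mu2\|x-x^\circ\|^2+\frac G3\max\Big\{0,\ \|x-x^\circ\|-\frac\rho2\Big\}.$$

The next lemma holds for any center $x^\circ$ and radius $\rho$.

**Lemma 4.** *Let $x^\circ+\rho\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$ and $0\le\mu\le G/(6R)$. Suppose that, for some $\Gamma>0$, a call at any $x\in\mathcal K$ is informative with probability at most $N\phi(x)/\Gamma$. Let $m\le\min\{d,T\}$ be a positive integer, and let $0<a\le\rho/(2\sqrt m)$. Then for every direct algorithm there are losses satisfying Assumption 4 and an agent $j$ with*
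$$\mathbb E\,\mathrm{Reg}(j,T)\ge\min\Big\{\frac{\Gamma m}{4\kappa},\ \frac{NGaT}{24}\Big\}-\frac{N\mu Tma^2}2.\tag{4}$$

*Proof.* Choose a nonempty set $\mathcal W$ of at most $N/2$ nodes whose set $\mathcal S$ of outside neighbors has size at most $\kappa$. In a complete graph, take a single node. Otherwise, take a smallest component left after removing a minimum vertex cut.

Split the horizon into $m$ phases of $\lfloor T/m\rfloor$ rounds, followed by a remainder. Draw independent uniform signs $\xi_1,\dots,\xi_m$. In phase $k$, set

$$f_i^t(x)=\phi(x)+\mathbf 1\{i\notin\mathcal W\}\,\frac G3\,\big|\langle x-x^\circ,e_k\rangle-a\xi_k\big|.$$

In the remainder, set $f_i^t=\phi$. These losses are nonnegative and $\mu$-strongly convex, with subgradients of norm at most $2\mu R+2G/3\le G$. The point $x^\circ+a\sum_k\xi_ke_k$ lies in $\mathcal K$ and has total loss $N\mu Tma^2/2$.

Let $A=\max_j\mathbb E\sum_{t,i}f_i^t(x_j^t)$, where the expectation includes the signs. Let $Z_k$ count the informative calls made by agents of $\mathcal S$ in phase $k$. Since $\sum_if_i^t\ge N\phi$,

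$$\sum_{k=1}^m\mathbb EZ_k\le\sum_{s\in\mathcal S}\sum_{t=1}^T\frac{N\,\mathbb E\phi(x_s^t)}\Gamma\le\frac{\kappa A}\Gamma.\tag{5}$$

The absence of an informative call can itself carry information, so we compare two executions. Fix all seeds, the random variable of every call, and all signs except $\xi_k$. Run the algorithm once with $\xi_k=1$ and once with $\xi_k=-1$. The two runs coincide before phase $k$. By a union bound, $Z_k=0$ in both runs with probability at least $1-2\mathbb EZ_k$.

On this event, the agents of $\mathcal S$ emit the same messages in both runs throughout phase $k$. The agents of $\mathcal W$ also have the same losses in both runs. By induction over the rounds, they make the same decisions throughout the phase.

Fix $j\in\mathcal W$. At least $N/2$ agents lie outside $\mathcal W$, and $|y-a|+|y+a|\ge2a$ for all real $y$. So on this event, the network loss at $x_j^t$, averaged over the two runs, is at least $NGa/6$ in every round of the phase. Summing over phases and using (5),

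$$A\ge\frac{NGa}6\Big\lfloor\frac Tm\Big\rfloor\Big(m-\frac{2\kappa A}\Gamma\Big).$$

Either $A\ge\Gamma m/(4\kappa)$, or the last factor is at least $m/2$. In the second case $A\ge NGaT/24$, because $\lfloor T/m\rfloor\ge T/(2m)$. Subtract the comparator's loss, and fix signs for which the expected regret of the maximizing agent is at least its average. ∎

**Proof of Theorem 2**

We first verify Assumption 2. Suppose the gossip coin succeeds. Both compressors are exact outside $x^\circ+\rho\mathcal B$. Inside that ball their mean square error is at most $\rho^2$. There $\|x\|\ge R/2$, so $\rho^2\le(1-\omega)\|x\|^2/4$. Hence

$$\mathbb E\|Q(x)-x\|^2\le\Big(1-p+\frac{p(1-\omega)}4\Big)\|x\|^2=(1-\omega)\|x\|^2.$$

Note that $p\le4\omega/3$. A call of $Q_1$ is informative with probability $p$ outside the ball, where $\phi\ge G\rho/6$, and is never informative inside it. A call of $Q_2$ is informative with probability $p\alpha(x)$, which is at most $2p\phi(x)/(\mu\rho^2)$ when $\mu>0$. So Lemma 4 applies with, respectively,

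$$\Gamma_1=\frac{NG\rho}{8\omega},\qquad\Gamma_2=\frac{3N\mu\rho^2}{8\omega}.$$

(i) Take $m=\min\{d,\lceil(\omega\kappa T)^{2/3}\rceil\}$ and $a=\rho/(2\sqrt m)$. The conditions on $T$ give $m\le T$ and $m\le2(\omega\kappa T)^{2/3}$. The right side of (4) is then

$$NG\rho\min\Big\{\frac m{32\omega\kappa},\ \frac T{48\sqrt m}\Big\}\ge\frac{NG\rho}{68}\min\Big\{\frac d{\omega\kappa},\ \frac{T^{2/3}}{(\omega\kappa)^{1/3}}\Big\}.$$

Substituting the value of $\rho$ proves the claim.

(ii) For $\Gamma\in\{\Gamma_1,\Gamma_2\}$, take

$$m_*=\frac G{12}\sqrt{\frac{\kappa NT}{\mu\Gamma}},\qquad m=\lceil m_*\rceil,\qquad a=\frac G{24\mu m}.$$

The number $m_*$ is proportional to $\sqrt T$. So for $C$ large enough, we have $m\le2m_*$, $m\le\min\{d,T\}$ and $a\sqrt m\le\rho/2$. Since $m\ge m_*$, the minimum in (4) equals $NG^2T/(576\mu m)$. The subtracted term is exactly half of this. The regret is therefore at least

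$$\frac{NG^2T}{2304\,\mu m_*}=\frac G{192}\sqrt{\frac{N\Gamma T}{\mu\kappa}}.$$

Substituting $\Gamma_1$ and $\Gamma_2$ gives the two bounds. ∎

## D Proofs of Section 4

We may assume $T\ge3$, since the regret is always at most $2NGRT$.

We first build a channel for bits. Assumption 2 implies that $Q(0)=0$ almost surely, and that $\Pr(Q(x)=0)\le1-\omega$ for $x\ne0$. Group the rounds into *slots* of length $\lceil\omega^{-1}\ln(NT^2)\rceil$. An agent writes the bit 0 by playing the origin throughout a slot, and the bit 1 by playing any nonzero point. Its neighbors read 1 exactly when some message in the slot is nonzero.

The probability that any bit is ever misread is at most $1/T$. We may therefore analyze the execution with error-free bits, at a cost of $2NGR$ in regret. Fix a spanning tree. In $O(N(B+\ln N))$ slots, the root can send $B$ bits to everyone, or collect the sum of $B$-bit integers held by the agents.

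**Lemma 5.** *Suppose that agent $i$ holds a nonnegative, convex, $(T/R)$-Lipschitz function $\Phi_i$ on $\mathcal K$, and that $\Phi=\sum_i\Phi_i\le T$. In $N\Lambda^{O(1)}$ slots, the root can draw a point whose law is within total variation distance $T^{-3}$ of the density proportional to $e^{-\Phi}$ on $\mathcal K$.*

*Proof.* Consider the slice sampler started at $X_0=0$. Given $X_l$, it sets $s_l=\Phi(X_l)+E_l$, with $E_l$ standard exponential, and draws $X_{l+1}$ uniformly from $\{x\in\mathcal K:\Phi(x)\le s_l\}$. This is the Gibbs sampler for the joint density proportional to $e^{-s}\mathbf 1\{\Phi(x)\le s\}$, so the target law is stationary.

*Mixing.* By the Brunn–Minkowski inequality, $V(s)=\mathrm{vol}\{\Phi\le s\}^{1/d}$ is concave and nondecreasing on $[\min\Phi,\infty)$. Let $\vartheta\in[0,1]$ be such that $\vartheta^d$ is uniform. Given $s_l=s$, the value $\Phi(X_{l+1})$ has the law of

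$$\psi(s)=\min\{u\ge\min\Phi:V(u)\ge\vartheta V(s)\}.$$

For $u=\psi(s)\le s$ and $h\ge0$, concavity gives
$$V(u+\vartheta h)-V(u)\ge\vartheta\big(V(u+h)-V(u)\big)\ge\vartheta\big(V(s+h)-V(s)\big).$$
Hence $0\le\psi(s+h)-\psi(s)\le\vartheta h$.

Couple the chain to a stationary copy $X'_l$ by using the same variables $E_l$ and $\vartheta$ at each step. Then $\mathbb E|\Phi(X_l)-\Phi(X_l')|\le T(d/(d+1))^l$. Shifting a standard exponential law by $h$ moves it by at most $h$ in total variation. So the same bound holds for the total variation distance between the laws of $s_l$ and $s_l'$, and hence between those of $X_{l+1}$ and $X'_{l+1}$. Thus $J=O(d\ln T)$ steps give distance at most $T^{-3}/2$.

*Implementing a step.* Let $\eta=T^{-3}/(6J)$. The root holds the current point $X$ and draws $E$. With probability at least $1-\eta$ we have $E\ge\eta$. In that case, convexity shows that the level set contains the ball $(1-\eta/T)X+(\eta r/T)\mathcal B$. The root runs the algorithm of Fact 4 with this ball and accuracy $\eta$, for at most $n_0=\Lambda^{O(1)}$ queries. Any invalid output is replaced by $0$.

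The root rejects queries outside $\mathcal K$ by itself. For a query $y\in\mathcal K$, it estimates $\Phi(y)-\Phi(X)$ to within $\zeta=\eta2^{-n_0-1}$ and compares the estimate with $E$. To obtain the estimate, it sends $y$ and $X$ to accuracy $\zeta R/(4NT)$. Each agent projects the two points onto $\mathcal K$ and returns its own difference to accuracy $\zeta/(2N)$. This takes $N\Lambda^{O(1)}$ slots.

Given $X$ and the sampler's coins, all possible sequences of answers generate fewer than $2^{n_0}$ query points. These points do not depend on $E$, whose density is at most 1. So the probability that any of them satisfies $|\Phi(y)-\Phi(X)-E|\le\zeta$ is at most $\eta$. Outside this event, all answers are exact. Each step is therefore implemented to within total variation distance $3\eta$, and the $J$ steps add at most $T^{-3}/2$. ∎

**Proof of Theorem 3**

Use $m=\lceil T/L\rceil$ blocks of $L=N\Lambda^{O(1)}/\omega$ rounds. We choose $L$ so that a block has room for $N$ slots, one run of Lemma 5, and the announcement of a point to accuracy $RT^{-3}$. We will prove that the regret is $O(NGR\sqrt{LTd\ln T})$. This is trivial if $L>T$ or $m<d\ln T$, so assume otherwise.

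Put $M=2NGRL$ and $\beta=M^{-1}\sqrt{d\ln T/m}$, so that $\beta M\le1$. Let $H_{i,k}$ be agent $i$'s total loss function in block $k$, minus its minimum over $\mathcal K$. Then $H_k=\sum_iH_{i,k}$ takes values in $[0,M]$. Let $\pi_k$ be the density on $\mathcal K$ proportional to $e^{-\beta(H_1+\dots+H_k)}$. The functions $\Phi_i=\beta\sum_{l\le k}H_{i,l}$ satisfy the hypotheses of Lemma 5.

*The algorithm.* Suppose first that sampling and announcements are exact. Draw $Y_1=Y_2$ from $\pi_0$ using the common seed. In block $k$, every agent plays $Y_k$ by default. This point is almost surely nonzero, so default play reads as the bit 1.

At the start of block $k\ge2$, each agent $i$ independently *objects* with probability $1-e^{-\beta H_{i,k-1}(Y_k)}$. During the first $N$ slots, an agent that objects or has read a 0 plays the origin. In this way any objection reaches everyone. If nobody objects, nobody departs from $Y_k$, and $Y_{k+1}=Y_k$. Otherwise, the rest of the block is used to draw $Y_{k+1}$ from $\pi_{k-1}$ and announce it.

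*Its regret.* Since $\pi_{k-2}e^{-\beta H_{k-1}}$ is proportional to $\pi_{k-1}$, induction shows that $Y_{k+1}$ has law $\pi_{k-1}$. Each block has an objection with probability at most $\beta M$. Without an objection, every decision in block $k$ equals $Y_{k+1}$. With one, an agent's network loss in the block exceeds that of $Y_{k+1}$ by at most $M$. Hence

$$\mathbb E\,\mathrm{Reg}(j,T)\le\sum_{k=1}^m\big(\mathbb E_{\pi_{k-1}}H_k-H_k(x^*)\big)+\beta M^2m.$$

By Hoeffding's lemma, $\mathbb E_{\pi_{k-1}}H_k\le-\beta^{-1}\ln\mathbb E_{\pi_{k-1}}e^{-\beta H_k}+\beta M^2/8$. The logarithmic terms telescope to $-\beta^{-1}\ln\mathbb E_{\pi_0}e^{-\beta\sum_kH_k}$.

The set $x^*+(\mathcal K-x^*)/T$ has $\pi_0$-measure $T^{-d}$, and on it $\sum_kH_k\le\sum_kH_k(x^*)+2NGR$. Therefore

$$\mathbb E\,\mathrm{Reg}(j,T)\le2NGR+\frac{d\ln T}\beta+2\beta M^2m=O\big(NGR\sqrt{LTd\ln T}\big).$$

*Finite precision.* In the actual algorithm, each draw has total variation error at most $T^{-3}$. The agents use a nonzero point of $\mathcal K$ within $RT^{-3}$ of the drawn point. This changes each block's objection probability by at most $\beta NGLRT^{-3}\le T^{-3}$, and each default loss by at most $NGRT^{-3}$.

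The exact and actual executions can thus be coupled to have the same draws and the same objection blocks, except with probability $O(T^{-2})$. The additional regret is $O(NGR)$. Substituting $L=N\Lambda^{O(1)}/\omega$ and using $\Lambda\ge2$ proves the theorem. ∎
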